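# ON THE DIMENSION-INDEPENDENT TOLERANCE FOR APPROXIMATE FINITE DIFFERENCES IN NEWTON–GMRES AND NEWTON–ARNOLDI METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown, Walker, Wasyk, and Woodward proved that matrix-free Newton–GMRES and Newton–Arnoldi methods converge locally if the error in each Jacobian-vector product is below $1/(2n\|A^{-1}\|)$, where $A\in\mathbb R^{n\times n}$ is the Jacobian at the solution. We determine how far the dependence on $n$ can be removed. We define a number $\Psi$ that depends only on the field of values $W(A)$. In exact arithmetic, errors below $\Psi$ give local convergence with damped steps, and errors below $\Psi/2$ give it with full steps and small forcing terms. The value $\Psi$ is optimal for every invertible $A$: for any larger error bound, on sufficiently many uncoupled copies of $A$ and with sufficiently small forcing terms, there is a nonsmooth approximate function that makes every step increase the residual. If $0\in W(A)$, then $\Psi=0$. Otherwise, we evaluate $\Psi$ within a factor of ten; for symmetric positive definite $A$ with condition number $\kappa$, it is of order $\lambda_{\min}\kappa^{-1/4}$. For a single copy of the five-point Laplacian, the admissible error improves from order $h^2$ to order $h^{1/2}$, and this order is sharp even for a fixed forcing term.

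**Key words.** matrix-free Newton–Krylov methods, inexact Arnoldi process, GMRES method, field of values, Hessenberg matrices, lower bounds

**AMS subject classifications.** 65H10, 65F10, 15A60

## 1. Introduction.

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and consider computing a zero $u_*$ at which $A\equiv F'(u_*)$ is invertible. At an iterate $u$, a *Newton–Krylov method* obtains its step by applying a Krylov solver to

$$F'(u)s=-F(u). \tag{1.1}$$

We take the solver to be GMRES [13] or the Arnoldi (full orthogonalization) method, started from zero and not restarted.

Extending [3], Brown, Walker, Wasyk, and Woodward [4] studied implementations in which the products needed by the solver are formed as

$$F'(u)v\approx\frac{\tilde F(u,u+\sigma v)-F(u)}{\sigma}. \tag{1.2}$$

Here $\tilde F(u,w)$ is an inexpensive substitute for $F(w)$, and $\tilde F(u,u)=F(u)$. Its accuracy on a neighborhood $\Omega$ of $u_*$ is measured by

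$$\omega_*\equiv\limsup_{\sigma\to0}\ \sup_{u\in\Omega,\ \|v\|\le1}\left\|\frac{\tilde F(u,u+\sigma v)-F(u)}{\sigma}-F'(u)v\right\|. \tag{1.3}$$

They proved local linear convergence [4, Thm. 2.12], for all sufficiently small difference steps and forcing terms, under the condition

$$n\|A^{-1}\|\,\omega_*<1/2. \tag{1.4}$$

Matrix-free methods are intended for very large $n$, so we ask how large $\omega_*$ may be if the condition is not allowed to involve $n$.

In the theory of inexact Krylov methods [7], [14], [15], the admissible errors typically contain the dimension or the iteration count. Summing the errors in the Frobenius norm, as in the field-of-values analysis of Pozza and Simoncini [12], replaces $n$ by $\sqrt n$ in (1.4) but does not remove it.

The closest results to ours are due to Güttel and Nyman and concern flexible GMRES. In our setting, they bound the residual maintained by the solver, though not its distance from the true residual. The case treated in [8] corresponds to $A=I$, for which the sharp error threshold is $1/2$. The paper [9] treats matrices whose field of values $W(A)$ lies at a distance $d>0$ from the origin. With $\kappa=\|A\|/d$, its condition corresponds to product errors of order $d/\kappa$, independently of the iteration count. A multistep refinement in the spirit of Beckermann [1] is proposed there as a direction for further work.

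We find the exact dimension-independent tolerance for every Jacobian. It is the value $\Psi$ of a scalar extremal problem that involves only $W(A)$. If $\omega_*<\Psi$, then the damped method converges locally (Theorem 2.7). If $\omega>\Psi$, then some $\tilde F$ with $\omega_*\le\omega$ makes the method fail from every starting point other than the solution, on a system of sufficiently many uncoupled copies of $A$ and for all sufficiently small forcing terms (Theorem 2.10). Forming copies changes neither the spectrum, the pseudospectra, nor the norm of any polynomial in $A$ and $A^T$. Hence no criterion that is based on such data, and that allows arbitrarily small forcing terms as [4] does, can improve on $\Psi$. In particular, an indefinite Jacobian has no positive dimension-independent tolerance, even if it is symmetric with eigenvalues $\pm1$.

These results are proved in section 2. In section 3, we show that $\Psi\ge d/(20\sqrt\kappa)$ whenever $d>0$, and that $\Psi$ is of order $d\kappa^{-1/4}$ in the symmetric positive definite case. We also give a sharp example for the discrete Laplacian that needs neither copies nor small forcing terms. Section 4 contains a summary.

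Arithmetic is exact throughout, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $e_i$ for the coordinate vectors, $|X|_c\equiv\max_j\|Xe_j\|$ for the largest column norm of $X$, and $A_N\equiv I_N\otimes A$. The set $W(A)=\{x^*Ax:x\in\mathbb C^n,\ \|x\|=1\}$ is compact, convex, and symmetric about the real axis. Integrals over the unit circle $\mathbb T$ use normalized arc length, $\|g\|_2$ is the corresponding $L^2$ norm, and $\hat g(k)$ is the $k$th Fourier coefficient.

## 2. The dimension-independent tolerance.

### 2.1. The methods and an extremal problem.

We state the process of [4] for a general system $As=b$.

> **Algorithm 2.1: Arnoldi process with approximate products**
>
> Given $b\ne0$, put $v_1=b/\|b\|$. For $j=1,2,\dots$:
>
> 1. Obtain an approximation $q_j$ to $Av_j$.
> 2. Put $h_{ij}=\langle q_j,v_i\rangle$ for $i\le j$, and $h_{j+1,j}=\|q_j-\sum_{i\le j}h_{ij}v_i\|$.
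> 3. Stop if $h_{j+1,j}=0$. Otherwise put $v_{j+1}=(q_j-\sum_{i\le j}h_{ij}v_i)/h_{j+1,j}$.

Let $V_j=(v_1,\dots,v_j)$. The square matrix $H_j=V_j^T(q_1,\dots,q_j)$ is upper Hessenberg. The *recursive residual* of $s=V_jy$ is $\tilde r=b-\sum_i y_iq_i$. GMRES chooses $y$ to minimize $\|\tilde r\|$. The Arnoldi method solves $H_jy=\|b\|e_1$, provided $H_j$ is invertible.

> **Algorithm 2.2: Newton–Krylov method with step lengths**
>
> Given $u_0$, for $k=0,1,\dots$ while $F(u_k)\neq0$:
>
> 1. Choose a forcing term $\eta_k\in[0,1)$ and a step length $\lambda_k>0$.
> 2. Apply the GMRES or Arnoldi method to (1.1) at $u_k$, using Algorithm 2.1 and (1.2). Let $s_k$ be the first iterate with $\|\tilde r\|\le\eta_k\|F(u_k)\|$.
> 3. Put $u_{k+1}=u_k+\lambda_ks_k$.

With $\lambda_k=1$, this is Algorithm 2.5 of [4]. Our examples use the fact that arbitrary bounded errors in Algorithm 2.1 can be produced by some $\tilde F$.

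**Lemma 2.3.** *Let $F(w)=Aw$, fix $u$, and suppose that $v_1,\dots,v_k$ are orthonormal and $\|q_j-Av_j\|\le\omega$ for each $j$. There is a Lipschitz function $\tilde F(u,\cdot)$ with $\tilde F(u,u)=F(u)$ such that, for every $\sigma\ne0$, the quotient (1.2) has error at most $\omega\|v\|$ and equals $\pm q_j$ at $v=\pm v_j$.*

*Proof.* Take $\tilde F(u,w)=Aw+\mathcal E(w-u)$, where $\mathcal E(0)=0$ and

$$\mathcal E(v)=\|v\|^{-2}\sum_j\langle v,v_j\rangle^3(q_j-Av_j).$$

Then $\mathcal E(\sigma v)=\sigma\mathcal E(v)$ for real $\sigma$, $\mathcal E(v_j)=q_j-Av_j$, and $\|\mathcal E(v)\|\le\omega\|v\|$. Differentiation gives $\|\mathcal E'(v)\|\le5\omega$ for $v\ne0$. ∎

We now define the tolerance. Let $K=W(A)$, and let $\mathcal L$ be the space of Laurent polynomials $g(\zeta)=\sum_{k\ge-1}g_k\zeta^k$ with real coefficients. These are the symbols of banded upper Hessenberg Toeplitz matrices. Put

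$$\Delta(g)\equiv\left(\int_{\mathbb T}\operatorname{dist}(g(\zeta),K)^2\right)^{1/2}$$

and

$$\psi(\rho)\equiv\inf\{\Delta(g):g\in\mathcal L,\ g(\rho)=0\},\qquad \Psi\equiv\sup_{0<\rho<1}\psi(\rho). \tag{2.1}$$

The functional $\Delta$ is convex, and $|\Delta(g)-\Delta(\tilde g)|\le\|g-\tilde g\|_2$. If $0\in K$, then the choice $g=0$ shows that $\Psi=0$.

**Lemma 2.4.** *For $g\in\mathcal L$ and $0<\rho<1$,*

$$\psi(\rho)\le\Delta(g)+\rho\sqrt{1-\rho^2}\,|g(\rho)|.$$

*Proof.* Let $f_\ell(\zeta)=\sum_{k=-1}^\ell\rho^k\zeta^k$. Then $\|f_\ell\|_2^2=f_\ell(\rho)\to\rho^{-2}(1-\rho^2)^{-1}$. Use $g-g(\rho)f_\ell/f_\ell(\rho)$ in (2.1), and let $\ell\to\infty$. ∎

### 2.2. Convergence below the tolerance.

A $j\times j$ matrix with $|E|_c\le\omega$ can have norm $\omega\sqrt j$. The next lemma avoids this loss by averaging over diagonal unitary similarities. The exponential diagonal scaling in its proof is the device of Combes and Thomas [5].

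**Lemma 2.5.** *Let $H=T+E$ be a $j\times j$ upper Hessenberg matrix, where $T$ and $E$ are real, $W(T)\subseteq K$, and $|E|_c\le\omega<\psi(\rho)$ for some $\rho\in(0,1)$. Then $H$ is invertible, and $y=H^{-1}e_1$ satisfies*

$$\sum_i|y_i|\le\frac{1}{\psi(\rho)-\omega},\qquad |y_j|\le\frac{\rho^j}{\psi(\rho)-\omega},\qquad e_1^TTy>\frac12. \tag{2.2}$$

*Proof.* Fix a real unit vector $x$, and put

$$g(\zeta)=\sum_{i,l}x_iH_{il}x_l\,\zeta^{l-i}.$$

Since $H$ is Hessenberg, $g\in\mathcal L$. For $\zeta\in\mathbb T$, the unit vector $x_\zeta=(x_l\zeta^l)_l$ satisfies $g(\zeta)=x_\zeta^*Hx_\zeta$ and $x_\zeta^*Tx_\zeta\in K$. Parseval's identity and the Cauchy–Schwarz inequality therefore give

$$\Delta(g)^2\le\int_{\mathbb T}|x_\zeta^*Ex_\zeta|^2=\sum_k\Big(\sum_lx_{l-k}E_{l-k,l}x_l\Big)^2\le\sum_k\sum_lE_{l-k,l}^2x_l^2\le\omega^2,$$

where terms with an index out of range are zero.

Let $D=\operatorname{diag}(1,\rho,\dots,\rho^{j-1})$. Then $g(\rho)=x^TD^{-1}HDx$, so Lemma 2.4 yields

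$$\|D^{-1}HDx\|\ge|g(\rho)|\ge\frac{\psi(\rho)-\omega}{\rho\sqrt{1-\rho^2}}.$$

As $x$ was arbitrary, $H$ is invertible. From $(D^{-1}HD)D^{-1}y=e_1$ we obtain

$$\|D^{-1}y\|\le\frac{\rho\sqrt{1-\rho^2}}{\psi(\rho)-\omega}.$$

The first two bounds follow because $\sum_i|y_i|\le(1-\rho^2)^{-1/2}\|D^{-1}y\|$ and $|y_j|\le\rho^{j-1}\|D^{-1}y\|$.

For the third, write $e_1^TTy=1-\beta$ with $\beta=e_1^TEy$, and suppose that $\beta\ge1/2$. Multiply the first row of $E$ by $1-1/\beta\in[-1,1)$ to obtain $E'$. Then $T+E'$ satisfies the hypotheses of the lemma, and so it is invertible. But $(T+E')y=0$, a contradiction. ∎

**Theorem 2.6.** *Suppose that $\|q_i-Av_i\|\le\omega<\psi(\rho)$ at every step of Algorithm 2.1, for some $\rho\in(0,1)$. Then the GMRES and Arnoldi iterates are defined at each step $j\ge1$. Either iterate $s$, with recursive residual $\tilde r$, satisfies*

$$\|\tilde r\|\le\frac{\|A\|+\omega}{\psi(\rho)-\omega}\,\rho^j\|b\|, \tag{2.3}$$

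$$\|b-As-\tilde r\|\le\frac{\omega}{\Psi-\omega}\|b\|, \tag{2.4}$$

$$\langle As,b\rangle\ge\tfrac12\left(\|b\|^2-\|\tilde r\|^2\right). \tag{2.5}$$

*Moreover, $\tilde r=0$ at the step at which the process stops.*

*Proof.* Normalize $\|b\|=1$, and apply Lemma 2.5 with $H=H_j$ and $T=V_j^TAV_j$. The Arnoldi iterate $s=V_jy$ has

$$\|\tilde r\|=h_{j+1,j}|y_j|,\qquad b-As-\tilde r=\sum_iy_i(q_i-Av_i),\qquad\langle As,b\rangle=e_1^TTy.$$

Since $h_{j+1,j}\le\|A\|+\omega$, (2.2) gives (2.3) and $\langle As,b\rangle>1/2$. It also gives (2.4) on optimizing over $\rho$. If $h_{j+1,j}=0$, then the two methods coincide and $\tilde r=0$.

Otherwise we use the familiar relation between the methods (cf. [6]). Let $s_0=0,s_1,\dots,s_j$ be the Arnoldi iterates. For $i\ge1$, the last entry of $H_i^{-1}e_1$ is nonzero, since $H_i$ has a nonzero subdiagonal. Thus $s_1,\dots,s_j$ span the range of $V_j$, and the recursive residuals $\tilde r_0,\dots,\tilde r_j$ are nonzero multiples of $v_1,\dots,v_{j+1}$. Minimizing $\|\sum\alpha_i\tilde r_i\|$ subject to $\sum\alpha_i=1$ shows that the GMRES iterate is the convex combination

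$$s=\sum_{i=0}^j\alpha_is_i,\qquad\alpha_i=\|\tilde r\|^2/\|\tilde r_i\|^2.$$

It inherits (2.3) by minimality and (2.4) by convexity. Finally, $\langle As,b\rangle\ge(1-\alpha_0)/2$, which is (2.5). ∎

*Remark.* Flexible GMRES for a real system $Bx=b$ is the case $q_j=Bz_j$ and $A=BM^{-1}$, where $z_j$ approximates $M^{-1}v_j$ for a reference preconditioner $M$. There $\tilde r$ is the true residual. Thus (2.3), combined with (3.2) below, is a multistep bound of the kind proposed in [9].

For the local convergence result, we use the norm $\|v\|_*\equiv\|Av\|$, as in [4].

**Theorem 2.7.** *Suppose that $\omega_*<\Psi$. Put $\mu_*=\omega_*/(\Psi-\omega_*)$, and let $\eta_*\in[0,1)$. Let $\lambda$ and $t\in(0,1)$ satisfy either*

(a) $\lambda=1$ *and* $\eta_*+\mu_*<t$, *or*

(b) $0<\lambda\le\dfrac{1-\eta_*^2}{2(2+\mu_*)^2}$ *and* $1-\dfrac{\lambda(1-\eta_*^2)}2<t^2$.

*If $u_0$ is sufficiently near $u_*$ and the difference steps are uniformly sufficiently small, then Algorithm 2.2 with $\lambda_k=\lambda$ and $\eta_k\le\eta_*$ is well defined, and*

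$$\|u_{k+1}-u_*\|_*\le t\|u_k-u_*\|_*\quad\text{for all }k.$$

*Case (a) is available when $\omega_*<\Psi/2$ and $\eta_*<1-\mu_*$. Case (b) is always available.*

*Proof.* Choose $\omega\in(\omega_*,\Psi)$ so that $\mu=\omega/(\Psi-\omega)$ satisfies $\eta_*+\mu<t$ in case (a), or $\eta_*+\mu\le1+\mu_*$ in case (b). By (1.3) and the continuity of $F'$, the products formed at $u$ satisfy $\|q_j-Av_j\|\le\omega$ when $u$ is near $u_*$ and the difference steps are small.

Apply Theorem 2.6 with $b=-F(u)$. The solver returns a step $s$, and $\|b-As\|\le(\eta_*+\mu)\|b\|$. In case (b), it follows that $\|As\|\le(2+\mu_*)\|b\|$. With (2.5), this gives

$$\frac{\|b-\lambda As\|^2}{\|b\|^2}\le1-\lambda(1-\eta_*^2)+\lambda^2(2+\mu_*)^2\le1-\frac{\lambda(1-\eta_*^2)}2.$$

In both cases, $\|b-\lambda As\|\le t'\|b\|$ for a fixed $t'<t$. Since $b=-A(u-u_*)+o(\|u-u_*\|)$,

$$\|u+\lambda s-u_*\|_*\le(t'+o(1))\|u-u_*\|_*.$$

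Induction in a sufficiently small $\|\cdot\|_*$-ball about $u_*$ completes the proof. ∎

### 2.3. Divergence above the tolerance.

The converse is built in two stages. Lemma 2.8 constructs a singular Hessenberg matrix whose columns are close to those of a compression of some $A_L$. Lemma 2.9 then shows that Algorithm 2.1 can be led to this compression at an arbitrarily small additional cost. The first stage uses Toeplitz matrices with slowly varying symbols [10] and a discrete form of the positive quantization of Berezin [2].

**Lemma 2.8.** *Let $\omega>\Psi$. There exist $X\in\mathbb R^{Ln\times m}$ with orthonormal columns and an upper Hessenberg $G\in\mathbb R^{m\times m}$, for some $L$ and $m$, such that*

$$|G-X^TA_LX|_c<\omega$$

*and $G$ has a null vector whose last entry is nonzero.*

*Proof.* We first construct a path of symbols with a zero that travels from $0$ to $\infty$. Fix $\omega'\in(\Psi,\omega)$ and $a\in K\cap\mathbb R$. For each $\theta\in[0,\pi/2]$, there is a real polynomial $f$ with

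$$\Delta\big((\cos\theta-\zeta^{-1}\sin\theta)f\big)<\omega'. \tag{2.6}$$

For $\theta=0$ take $f=a$, and for $\theta=\pi/2$ take $f=-a\zeta$. For other $\theta$, the products in (2.6) are exactly the elements of $\mathcal L$ that vanish at $\rho=\tan\theta$. If $\rho<1$, a suitable element exists by (2.1). If $\rho\ge1$, use $a\big(1-k^{-1}\sum_{i=1}^k(\zeta/\rho)^i\big)$ with $k$ large; for this element, $\Delta\le|a|/\sqrt k$.

Condition (2.6) is open in $\theta$ and convex in $f$. A finite partition of unity therefore gives polynomials $f_\theta$ of bounded degree that satisfy (2.6) and depend continuously on $\theta$. Put $g_\theta=(\cos\theta-\zeta^{-1}\sin\theta)f_\theta$.

The point of $K$ nearest to $g_\theta(\zeta)$ is a continuous function of $(\theta,\zeta)\in[0,\pi/2]\times\mathbb T$. Its Fejér means in $\zeta$ converge uniformly and take values in $K$. Hence there are trigonometric polynomials $t_\theta$, continuous in $\theta$, and a constant $\omega''<\omega$ such that

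$$t_\theta(\mathbb T)\subseteq K,\qquad\|g_\theta-t_\theta\|_2\le\omega''. \tag{2.7}$$

The degrees of all $g_\theta$ and $t_\theta$ are bounded by some $\ell$.

We next define $G$. For $i\in\mathbb Z$, let $\theta_i$ be the point of $[0,\pi/2]$ nearest to $\pi i/(2m)$. Define the $m\times m$ lower bidiagonal matrix $\Lambda$ and upper triangular matrix $R$ by

$$\Lambda_{ii}=\cos\theta_i,\qquad\Lambda_{i+1,i}=-\sin\theta_i,\qquad R_{ij}=\hat f_{\theta_j}(j-i).$$

The matrix $G=\Lambda R$ is Hessenberg, with bandwidth bounded independently of $m$. Its entries are

$$G_{ij}=\cos\theta_i\,\hat f_{\theta_j}(j-i)-\sin\theta_{i-1}\,\hat f_{\theta_j}(j-i+1)=\hat g_{\theta_j}(j-i)+O(1/m). \tag{2.8}$$

This holds also for $i=1$, because $\theta_0=0$. Since $\theta_m=\pi/2$, we have $\Lambda e_m=0$.

To construct the compression, fix an integer $p>\ell$. For each integer $s$ with $2-p\le s\le m$ and each $2p$th root of unity $\zeta$, let $x_{s,\zeta}\in\mathbb C^m$ have $i$th entry $\zeta^i/(p\sqrt2)$ if $s\le i<s+p$, and zero otherwise. Discrete Fourier orthogonality gives $\sum x_{s,\zeta}x_{s,\zeta}^*=I$. It also shows that

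$$T\equiv\sum_{s,\zeta}t_{\theta_s}(\zeta)\,x_{s,\zeta}x_{s,\zeta}^*\quad\text{has entries}\quad T_{ij}=\frac1p\sum_{s:\ i,j\in[s,s+p)}\hat t_{\theta_s}(j-i).$$

Thus $T_{ij}=0$ for $|i-j|>\ell$. For $|i-j|\le\ell$, uniformly as $m\to\infty$,

$$T_{ij}=\left(1-\frac{|i-j|}p\right)\hat t_{\theta_j}(j-i)+o(1). \tag{2.9}$$

By (2.7)–(2.9) and Parseval's identity, $|G-T|_c<\omega$ if first $p$ and then $m$ are taken large. This remains true after a small change in the diagonal of $R$ that makes $R$ invertible. Then $R^{-1}e_m$ is a null vector of $G$ with nonzero last entry.

Finally, choose unit vectors $w_{s,\zeta}\in\mathbb C^n$ with $w_{s,\zeta}^*Aw_{s,\zeta}=t_{\theta_s}(\zeta)$. Stack the matrices $w_{s,\zeta}x_{s,\zeta}^*$ vertically to form $Y$, so that $Y^*Y=I$ and $Y^*(I\otimes A)Y=T$. Stack $\operatorname{Re}Y$ and $\operatorname{Im}Y$ to form $X$. Then $X^TX=I$ and $X^TA_LX=\operatorname{Re}T$. Since $G$ is real, $|G-\operatorname{Re}T|_c\le|G-T|_c<\omega$. ∎

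The range of $X$ need not be close to an invariant subspace, so $X$ cannot serve directly as an Arnoldi basis. We correct this by placing many other basis vectors before it.

**Lemma 2.9.** *Let $A$ be invertible and $\omega>\Psi$. There is an $N$ such that, for every unit vector $b\in\mathbb R^{Nn}$, there exist a real matrix $V$ with orthonormal columns and a singular upper Hessenberg matrix $H$ with positive subdiagonal satisfying*

$$Ve_1=b,\qquad|VH-A_NV|_c<\omega. \tag{2.10}$$

*Proof.* Take $X$, $G$, and $L$ from Lemma 2.8. Let $Q$ be orthogonal with $C=Q^TA_LQ$ upper Hessenberg. For an integer $M$, put $f=M^{-1/2}(1,\dots,1)^T\in\mathbb R^M$ and

$$\mathcal Q=I_M\otimes Q,\qquad\mathcal C=I_M\otimes C,\qquad Z=f\otimes X,\qquad P=I-ZZ^T.$$

Define

$$V'=\begin{pmatrix}P\mathcal Q&Z\\XZ^T\mathcal Q&0\end{pmatrix},\qquad H'=\begin{pmatrix}\mathcal C&\mathcal Q^TPA_{ML}Z\\0&G\end{pmatrix}.$$

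The columns of $V'$ are orthonormal, and $H'$ is Hessenberg.

Consider the two block columns of $V'H'-A_{(M+1)L}V'$. The second is

$$\begin{pmatrix}Z(G-X^TA_LX)\\0\end{pmatrix},$$

whose columns have norm less than $\omega$. Since $\mathcal Q\mathcal C=A_{ML}\mathcal Q$, the first is

$$Y\mathcal C-A_{(M+1)L}Y,\qquad\text{where}\quad Y=\begin{pmatrix}-Z\\X\end{pmatrix}(f^T\otimes X^TQ).$$

Its columns have norm at most $2\sqrt2\,\|A\|/\sqrt M$. Fix $M$ so that this is less than $\omega$, and set $N=n+(M+1)L$.

A vector $b\in\mathbb R^N\otimes\mathbb R^n$ has rank at most $n$ when regarded as an $N\times n$ matrix. After an orthogonal change of variables $O\otimes I_n$, which commutes with $A_N$, we may therefore assume that $b$ is supported on the first $n$ copies. Choose an orthogonal $Q_0$ of order $n^2$, with first column $b$, such that $C_0=Q_0^TA_nQ_0$ is Hessenberg. Then $V=Q_0\oplus V'$ and $H=C_0\oplus H'$ satisfy (2.10).

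It remains to make the subdiagonal positive. Let $k$ be the order of $H$. Since $C_0$ and $\mathcal C$ are invertible, the null vector of $G$ extends to a null vector $y$ of $H$, which we scale so that $y_k=1$. Let $S$ be the lower shift matrix, and replace $H$ by

$$H+\delta(S-Sye_k^T).$$

This matrix is Hessenberg and annihilates $y$. For small $\delta\neq0$, it has no zero on its subdiagonal and (2.10) still holds. Changing signs among the columns $v_2,\dots,v_k$, and conjugating $H$ accordingly, completes the proof. ∎

**Theorem 2.10.** *Let $A\in\mathbb R^{n\times n}$ be invertible, and let $\omega>\Psi$. There exist $N$, $\bar\eta>0$, and an approximation $\tilde F$ of $F(u)=A_Nu$, Lipschitz in its second argument and with $\omega_*\le\omega$, having the following property. For every $u_0\ne0$, all nonzero difference steps, all $\eta_k\le\bar\eta$, and all $\lambda_k>0$, Algorithm 2.2 with either solver gives*

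$$\|F(u_{k+1})\|^2\ge(1+\lambda_k^2)\|F(u_k)\|^2,\qquad k=0,1,\dots.$$

*Proof.* Take $N$ from Lemma 2.9. If $(V,H)$ serves for $b$, then $(OV,H)$ serves for $Ob$ whenever the orthogonal matrix $O$ is near the identity. By compactness, finitely many matrices $H$ suffice for all unit vectors. For each of them, $e_1$ lies at a positive distance from the span of all columns but the last, because the subdiagonal is positive. Let $\bar\eta>0$ be smaller than all of these distances.

Given $u\ne0$, put $b=-F(u)$ and take such a pair $(V,H)$ for $b/\|b\|$. Let $m$ be the order of $H$. The last $m-1$ rows of $H$ have a one-dimensional kernel. It is spanned by a vector $y$ with $y_m=1$, and $Hy=0$ because $H$ is singular. For $\epsilon\ne0$, the matrix

$$H_\epsilon=H+\epsilon e_1e_m^T$$

satisfies $H_\epsilon y=\epsilon e_1$ and is therefore invertible. Put $s=\|b\|Vy/\epsilon$. Since $A_NVy\ne0$, we can choose the sign of $\epsilon$, and then take $|\epsilon|$ small, so that

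$$\langle A_Ns,b\rangle\le0,\qquad\|A_Ns\|\ge\|b\|,\qquad|VH_\epsilon-A_NV|_c<\omega.$$

Define $\tilde F(u,\cdot)$ by Lemma 2.3 with $q_j=VH_\epsilon e_j$, and put $\tilde F(0,\cdot)=F$. Then $\omega_*\le\omega$.

At $u$, Algorithm 2.1 reproduces $V$ and $H_\epsilon$. Before step $m$, every recursive residual has norm greater than $\bar\eta\|b\|$. At step $m$, both solvers return $s$. Hence

$$\|F(u+\lambda s)\|^2=\|b\|^2-2\lambda\langle A_Ns,b\rangle+\lambda^2\|A_Ns\|^2\ge(1+\lambda^2)\|b\|^2.\qquad∎$$

*Remark.* These approximations need not be differentiable at $w=u$ or continuous in $u$. The hypotheses for linear convergence in [4, Thm. 2.12] require neither property. If $\tilde F$ is continuously differentiable, then the error in (1.2) becomes linear in $v$ as $\sigma\to0$. Our lower bounds do not address that narrower class.

## 3. The size of the tolerance.

We first evaluate $\Psi$ up to an absolute constant. We then consider the simplest of the diffusion operators covered by [4].

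### 3.1. A geometric formula.

Suppose that $d\equiv\operatorname{dist}(0,K)>0$. Replacing $K$ by $-K$ does not change $\psi$, so we assume that $K$ lies in the right half-plane. Then $d\in K$.

If $K$ is not a point, let $\phi(\zeta)=-c/\zeta+O(1)$, with $c>0$, map the unit disk conformally onto the complement of $K$ in the Riemann sphere. This map has real coefficients and extends continuously to $\mathbb T$. On $(0,1)$ it increases from $-\infty$ to $d$. Define $\gamma\in(0,1)$ by $\phi(\gamma)=0$; this is the usual asymptotic convergence factor of $K$ (cf. [1]). If $K$ is a point, put $\gamma=0$.

**Theorem 3.1.** *If $d>0$, then*

$$\tfrac1{10}\,d\sqrt{1-\gamma^2}\le\Psi\le d\sqrt{1-\gamma^2}. \tag{3.1}$$

*Moreover, for $\gamma<\rho<1$,*

$$\psi(\rho)\ge\frac d2\sqrt{1-\rho}\left(\frac{\rho-\gamma}{1-\gamma}\right)^2. \tag{3.2}$$

*Proof.* If $K=\{d\}$, then Lemma 2.4 and the Cauchy–Schwarz inequality give $\psi(\rho)=d\rho\sqrt{1-\rho^2}$. Thus $\Psi=d/2$, in agreement with [8], and both claims hold. Assume from now on that $K$ is not a point.

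For $\rho\ge\gamma$, Lemma 2.4 with $g=d$ gives $\psi(\rho)\le d\sqrt{1-\gamma^2}$. For $\rho<\gamma$, consider the Fejér means of $\phi|_{\mathbb T}$. They belong to $\mathcal L$ and map $\mathbb T$ into $K$, and their values at $\rho$ tend to $\phi(\rho)<0$. A convex combination of one of them with the constant $d$ vanishes at $\rho$, so $\psi(\rho)=0$. This proves the upper bound in (3.1).

For the lower bound, we use two classical consequences of the convexity of $K$; see [11, Chap. 2]. First, there is a probability measure $\nu$ on $\mathbb T$ such that

$$p(\zeta)\equiv\zeta^2\phi'(\zeta)=c\exp\Big(2\int\log(1-\zeta/\xi)\,d\nu(\xi)\Big). \tag{3.3}$$

Second, for each $w\in K$, the function $\zeta\phi'(\zeta)/(w-\phi(\zeta))$ has positive real part in the disk. It equals one at the origin, so its modulus is at most $(1+r)/(1-r)$, where $r=|\zeta|$. Therefore

$$\operatorname{dist}(\phi(\zeta),K)\ge\frac{1-r}{r(1+r)}\,|p(\zeta)|. \tag{3.4}$$

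For $\xi\in\mathbb T$ and $0<t<1$, the derivative of $\log|\xi-t|$ with respect to $t$ is at most $1/(1+t)$. By (3.3), $p(t)/(1+t)^2$ is nonincreasing. Using $(1+t)^2\le2(1+t^2)$, we get

$$d=\int_\gamma^1\frac{p(t)}{t^2}\,dt\le\frac{2p(\gamma)}{(1+\gamma)^2}\left(\frac1\gamma-\gamma\right)=\frac{2(1-\gamma)\,p(\gamma)}{\gamma(1+\gamma)}. \tag{3.5}$$

Now introduce the positive harmonic function

$$U(\zeta)=\int\frac{1-r^2}{|\xi-\zeta|^2}\,|\xi-\gamma|^2\,d\nu(\xi),\qquad U(\gamma)=1-\gamma^2.$$

Jensen's inequality applied to (3.3) gives $p(\gamma)/|p(\zeta)|\le U(\zeta)/(1-r^2)$. With (3.4), this yields

$$\operatorname{dist}(\phi(\zeta),K)\,U(\zeta)\ge p(\gamma)(1-r)^2/r.$$

Equivalently,

$$\log\frac1r\le\Gamma\big(\operatorname{dist}(\phi(\zeta),K),U(\zeta)\big),\qquad\Gamma(\delta,U)\equiv2\operatorname{arsinh}\sqrt{\frac{\delta U}{4p(\gamma)}}. \tag{3.6}$$

The function $\Gamma$ is jointly concave on the nonnegative quadrant and nondecreasing in each variable.

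Let $\gamma<\rho<1$, and let $g\in\mathcal L$ vanish at $\rho$. With $P_\rho$ the Poisson kernel at $\rho$, take any

$$\delta_0>\int_{\mathbb T}P_\rho\operatorname{dist}(g,K).$$

The tangent plane $a_0+a_1\delta+a_2U$ to $\Gamma$ at $(\delta_0,1-\gamma^2)$ majorizes $\Gamma$, and its coefficients are nonnegative. Define $v=0$ on $K$ and

$$v(\phi(\zeta))=\max\{0,\ \log(1/r)-a_2U(\zeta)\}$$

off $K$. Then $v$ is continuous and subharmonic on $\mathbb C$, and $v(z)\le\log^+|z|+O(1)$. By (3.6), $v(z)\le a_0+a_1\operatorname{dist}(z,K)$.

The function $v(g(\zeta))+\log|\zeta|$ is subharmonic on the punctured disk and bounded above near zero, so it extends subharmonically to the disk. The Poisson inequality at $\rho$ gives $v(0)+\log\rho\le a_0+a_1\delta_0$. Since $v(0)\ge\log(1/\gamma)-a_2(1-\gamma^2)$, it follows that

$$\log(\rho/\gamma)\le\Gamma(\delta_0,1-\gamma^2).$$

Inverting the hyperbolic sine and using (3.5), we obtain

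$$\frac{(\rho-\gamma)^2}{\rho\gamma}\le\frac{\delta_0(1-\gamma^2)}{p(\gamma)}\le\frac{2\delta_0(1-\gamma)^2}{d\gamma}.$$

Because $\|P_\rho\|_2^2=(1+\rho^2)/(1-\rho^2)\le1/(1-\rho)$, we may let $\delta_0$ decrease to $\Delta(g)/\sqrt{1-\rho}$. This proves (3.2). The choice $\rho=1-(1-\gamma)/5$ then gives

$$\Psi\ge\frac{8d}{25}\sqrt{\frac{1-\gamma}{5}}\ge\frac{8d}{25\sqrt{10}}\sqrt{1-\gamma^2}\ge\frac d{10}\sqrt{1-\gamma^2}.\qquad∎$$

**Corollary 3.2.** *Suppose that $d>0$, and put $\kappa=\|A\|/d$. Then $\Psi\ge d/(20\sqrt\kappa)$, and the exponent of $\kappa$ cannot be improved in general. If $A$ is symmetric positive definite, then*

$$\tfrac1{10}\lambda_{\min}\kappa^{-1/4}\le\Psi\le2\lambda_{\min}\kappa^{-1/4}.$$

*Proof.* We show that $1-\gamma^2\ge1/(4\kappa)$. This is clear if $\gamma<1/2$. Otherwise, note that $c\le\|A\|$, since $-c$ is a Fourier coefficient of $\phi$. By (3.3), $p(\gamma)\le\|A\|(1+\gamma)^2$. Hence (3.5) gives $1-\gamma^2\ge\gamma/(2\kappa)\ge1/(4\kappa)$.

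For sharpness, take

$$A=\begin{pmatrix}a+1&2a\\0&a+1\end{pmatrix},\qquad a>0.$$

Here $K$ is the disk with center $a+1$ and radius $a$. Thus $d=1$, $\gamma=a/(a+1)$, and $a+1\le\kappa\le3a+1$, so that $\Psi\le\sqrt{6/\kappa}$.

In the symmetric positive definite case, $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and hence $\sqrt{1-\gamma^2}=2\kappa^{1/4}/(1+\sqrt\kappa)$. ∎

### 3.2. A diffusion problem.

Consider the discretization in [4, section 3.1] with unit diffusion coefficient and no reaction term, on an $m\times m$ grid with $h=1/(m+1)$. After a translation and a change of sign, it is $F(u)=Au$, where

$$A=h^{-2}(T_m\otimes I+I\otimes T_m),\qquad T_m=\operatorname{tridiag}(-1,2,-1).$$

No preconditioner is used. Condition (1.4) requires $\omega_*=O(h^2)$. The next theorem shows that the correct order is $h^{1/2}$.

**Theorem 3.3.** *For this problem:*

(a) *$\Psi\ge2\sqrt h$. Thus Theorem 2.7 applies with damped steps if $\omega_*<2\sqrt h$, and with full steps and small forcing terms if $\omega_*<\sqrt h$.*

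(b) *For each $\eta_*\in[0,1)$, there is a constant $C$ such that the following holds for all sufficiently large even $m$. There exist $\tilde F$ with $\omega_*\le C\sqrt h$ and a line through $u_*$ such that, from every $u_0\ne u_*$ on the line, either solver gives $\|F(u_1)\|>\|F(u_0)\|$. This holds for all $\eta_0\le\eta_*$, all $\lambda_0>0$, and all nonzero difference steps.*

*Proof.* We have $\lambda_{\min}=8h^{-2}\sin^2(\pi h/2)\ge16$ and $\kappa^{-1/2}=\tan(\pi h/2)\ge\pi h/2$. Corollary 3.2 gives (a).

For (b), let $m=2J$. If $z_1,\dots,z_m$ are orthonormal eigenvectors of $T_m$, then the restriction of $A$ to the span of the $z_k\otimes z_k$ is orthogonally similar to $2h^{-2}T_m$. Restrict $T_m$ further to vectors that are symmetric about their midpoint. This identifies an invariant subspace of $A$ isometrically with $\mathbb R^J$, on which $A$ acts as $2h^{-2}B$ with $B=T_J-e_Je_J^T$. We work with $B$ and the right-hand side $\mathbf 1=(1,\dots,1)^T$, and restore the scaling at the end.

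Since $B\mathbf 1=e_1$, the Krylov spaces are $\mathcal K_j=\operatorname{span}\{\mathbf 1,e_1,\dots,e_{j-1}\}$. For $1\le j\le J$, define

$$x^{(j)}_l=\sum_{k=1}^{\min(l,j)}(J-k+1),\qquad r_j=\sum_{l>j}e_l-(J-j)e_j.$$

Then $x^{(1)},\dots,x^{(j)}$ form a basis of $\mathcal K_j$, and $Bx^{(j)}=\mathbf 1-r_j$. The vectors $\mathbf 1,r_1,\dots,r_{J-1}$ are orthogonal and are multiples of the Arnoldi vectors. Also,

$$\|r_j\|^2=(J-j)(J-j+1),\qquad\langle r_i,x^{(j)}\rangle=\sum_{k=i+1}^j(J-k+1)^2.$$

Choose $\tau\in(0,1/2]$ with $\eta_*^2<(1-\tau)/(1+\tau)$, and assume that $J\ge1/\tau$. Put

$$M=\frac6{\tau^2},\qquad\epsilon=\frac{12M}{J^2(J^2-1)},\qquad\tilde B=B-\epsilon\,\mathbf 1\Big(\sum_{i=1}^{J-1}r_i\Big)^T.$$

The matrix $\tilde B$ has the same Krylov spaces as $B$. On each Arnoldi vector $v$, we have $\|(\tilde B-B)v\|\le\epsilon J^{3/2}$. By Lemma 2.3, the products $2h^{-2}\tilde Bv$ on these vectors are produced by an $\tilde F$ with

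$$\omega_*\le2h^{-2}\epsilon J^{3/2}\le C\sqrt h.$$

It therefore suffices to show that either solver, applied to $\tilde Bs=\mathbf 1$, returns a step with $\langle Bs,\mathbf 1\rangle<0$.

We have $\tilde Bx^{(j)}=D_j\mathbf 1-r_j$, where

$$D_j=1-S_j,\qquad S_j=\epsilon\sum_{k=1}^{j-1}k(J-k)^2,\qquad S_J=M.$$

At step $J$, both methods give $s=x^{(J)}/(1-M)$, which has the required sign.

For $j<J$, put $c_i=J/\|r_i\|^2$. The vector $s=\sum_{i\le j}\alpha_ix^{(i)}$ satisfies

$$\frac{\|\tilde r\|^2}J=\Big(1-\sum_{i\le j}\alpha_iD_i\Big)^2+\sum_{i\le j}\frac{\alpha_i^2}{c_i},\qquad\langle Bs,\mathbf 1\rangle=J\sum_{i\le j}\alpha_i.$$

Minimizing, we find that the GMRES iterate has

$$\frac{\|\tilde r\|^2}J=\Big(1+\sum_{i\le j}c_iD_i^2\Big)^{-1},\qquad\langle Bs,\mathbf 1\rangle=\|\tilde r\|^2\sum_{i\le j}c_iD_i. \tag{3.7}$$

The Arnoldi iterate is $x^{(j)}/D_j$ when it is defined. Since $D_i$ decreases with $i$, an iterate of either method with $\langle Bs,\mathbf 1\rangle\ge0$ can occur only if

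$$\sum_{i\le j}c_iD_i\ge0. \tag{3.8}$$

We show that (3.8) prevents either solver from stopping at step $j$.

Both $c_i$ and $S_i$ increase with $i$, so Chebyshev's sum inequality and (3.8) give $j^{-1}\sum_{i\le j}S_i\le1$. For $i\ge2$, the ratio $S_i/(i(i-1))$ is a fixed multiple of a weighted running average of the decreasing numbers $(J-k)^2$. It is therefore nonincreasing. For $j\ge2$, this implies

$$\frac1j\sum_{i\le j}S_i\ge\frac{j+1}{3j}S_j,\qquad S_j\ge M\frac{j(j-1)}{J(J-1)}\ge\frac{Mj^2}{2J^2}.$$

Hence $S_j\le3$ and $j\le\tau J$. Both conclusions also hold for $j=1$.

It follows that $D_i\in[-2,1]$ for $i\le j$, and thus $D_i^2\le2-D_i$. Using (3.8) again and summing a telescoping series,

$$\sum_{i\le j}c_iD_i^2\le2\sum_{i\le j}c_i=\frac{2j}{J-j}\le\frac{2\tau}{1-\tau}.$$

By (3.7), the squared relative recursive residual of GMRES is at least $(1-\tau)/(1+\tau)>\eta_*^2$. That of the Arnoldi method is no smaller, so neither solver stops. ∎

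## 4. Summary and conclusions.

The quantity $1/(n\|A^{-1}\|)$ in condition (1.4) can be replaced by the number $\Psi$ of (2.1), and damping removes the remaining factor $1/2$ (Theorem 2.7). Among conditions that are unchanged by forming uncoupled copies and that allow arbitrarily small forcing terms, this is the best possible bound for every invertible Jacobian (Theorem 2.10). The field of values, which can give very pessimistic bounds for GMRES with exact products, thus determines this worst-case tolerance exactly.

The tolerance is positive precisely when $0\notin W(A)$, and it then lies within a factor of ten of $d\sqrt{1-\gamma^2}$ (Theorem 3.1). For the five-point Laplacian, errors of order $h^{1/2}$ are admissible, while a larger constant multiple of $h^{1/2}$ can make a step increase the residual (Theorem 3.3).

We have not decided the boundary case $\omega_*=\Psi$. For full steps, we have located the dimension-independent threshold only between $\Psi/2$ and $\Psi$. Finally, $N$ may be very large and $\bar\eta$ very small in Theorem 2.10, so a particular problem with a fixed forcing term may tolerate more than $\Psi$.
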